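# Global optimization of analytic Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the maximum of a Gaussian process with an analytic covariance can be found from $n$ exact evaluations in dimension $d$. For the squared exponential kernel, the smallest achievable expected simple regret is $\exp(-\Theta(n^{1+1/d}\ln n))$. The best earlier bound in expectation that we know of is $\exp(-cn^{1/d}\ln n)$. For rational quadratic kernels, the optimal rate is $\exp(-\Theta(n^{1+1/d}))$. We first prove lower bounds for arbitrary sequential algorithms, and then show that GP-UCB with a polynomial confidence width attains them. A slight modification of GP-UCB converges doubly exponentially fast and has optimal sample complexity in both the accuracy and the confidence. The analysis requires no condition on the Hessian at the maximum. It rests on a tail bound for the information gain of the near-optimal set and on a determinant inequality for Gaussian kernel matrices.

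## 1. Introduction

When a deterministic simulator is expensive to run, a common way to optimize its output is to model it as a sample path of a Gaussian process and let the posterior choose the next input. This approach is known as Bayesian optimization or efficient global optimization (Jones et al., 1998). How many evaluations it needs on average over the prior is an old question (Wasilkowski, 1992), studied mostly for Brownian motion (Calvin, 2007; Grill et al., 2018). Here we consider the analytic priors used in machine learning, first among them the squared exponential kernel.

For smooth priors, de Freitas et al. (2012) and Kawaguchi et al. (2015) obtained nearly exponential or exponential convergence with high probability. Their constants depend on the shape of the sample path around its maximum. Iwazaki (2025a) points out that the dependence of such constants on the confidence level is unknown, which prevents these arguments from giving bounds in expectation. To our knowledge, the best available bound on the expected regret comes from approximating the whole path, and no lower bound is known for these priors. Two questions are therefore open: (i) what is the optimal expected regret, and (ii) how many evaluations are needed to reach accuracy $\varepsilon$ with probability $1-\delta$?

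We answer the first up to a constant in the exponent, and the second up to a constant factor for $\varepsilon\le\delta$. The optimal expected regret decreases faster than any exponential in every dimension, and a standard algorithm attains it. Section 2 sets up the problem and gives the lower bounds. Section 3 treats the expected regret, and Section 4 treats optimization at a prescribed confidence. The proofs are collected in the appendices.

## 2. Setup and preliminary results

### 2.1 Setup and notations

**Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact with non-empty interior. Let $f$ be a centered Gaussian process with known covariance
$$k(x,y)=\int_{\mathbb R^d}\cos\langle\omega,x-y\rangle\,\rho(\omega)\,d\omega,$$
where $\rho$ is an even probability density. An algorithm chooses points $X_1,X_2,\ldots\in\mathcal X$ one at a time and observes $f(X_1),f(X_2),\ldots$ without noise. Its simple regret is
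$$r_n=\max_{x\in\mathcal X}f(x)-\max_{i\le n}f(X_i).$$
Recommending a point that has not been evaluated amounts to one more evaluation, so it changes none of our rates. The following condition is in force throughout.

**Condition 1 (Analytic prior).** *There are $\kappa\in[1,2]$, $a>0$ and $A\ge1$ such that:*

1. *$\rho(\omega)\ge A^{-1}\exp(-A\|\omega\|^\kappa)$ for all $\omega$;*
2. *$\int\big(e^{a\|\omega\|^\kappa}+\rho(\omega)^a\big)\rho(\omega)\,d\omega<\infty$.*

Squared exponential kernels satisfy it with $\kappa=2$, and rational quadratic kernels with $\kappa=1$ (Section 3.3). All moments of $\rho$ are finite, so we may take $f$ to have smooth paths. Our rates are expressed through
$$\ell_n=\begin{cases}n^{1/d}&\text{if }\kappa=1,\\ n^{1/d}\ln n&\text{if }\kappa>1.\end{cases}$$

**Notations.** The posterior mean and standard deviation after $t$ evaluations are $\mu_t$ and $\sigma_t$. The norm of the reproducing kernel Hilbert space (RKHS) of $k$ is $\|\cdot\|_k$. We write $k_\lambda(x,y)=e^{-\lambda\|x-y\|^2/2}$, and $\varphi_\lambda$ for its spectral density, which is the density of $\mathcal N(0,\lambda I)$. The matrices of $k$ and $k_\lambda$ at a finite family of points are $K$ and $K_\lambda$, and $\preceq$ is the semidefinite order. For $G\succeq0$ we set
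$$\Gamma(\tau,G)=\ln\det(I+\tau G),$$
which is twice the information gain at noise variance $1/\tau$. By stationarity we assume that $[-b_0,b_0]^d\subset\mathcal X\subset Q=[-b,b]^d$ with $0<b_0\le1$.

The positive constants $c,C,n_0$ may change between occurrences. They depend only on $k$, on $\mathcal X$ (hence on $d$), and on the parameter $p$ of the algorithms below.

### 2.2 Preliminary results

We start with the limits that apply to every method.

**Definition 1 (Sequential algorithm).** *A sequential algorithm draws a random seed independent of $f$. It then chooses each $X_{t+1}$ as a measurable function of the seed and of $(X_i,f(X_i))_{i\le t}$.*

**Limits on the confidence.** However the points are chosen, some uncertainty remains.

**Proposition 2 (Residual uncertainty).** *For any $n\ge2$ and any $n$ evaluation points, $\max_{x\in\mathcal X}\sigma_n(x)\ge e^{-C\ell_n}$.*

If all $n$ observations happen to fall extremely close to their predictions, the posterior mean is flat at this scale and does not locate the maximum. Estimating the probability of this event gives the first lower bound.

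**Theorem 3 (Lower bound on the confidence).** *For any sequential algorithm and any $n\ge2$,*
$$\mathbb P\big(r_n\ge e^{-C\ell_n}\big)\ge e^{-Cn\ell_n}.$$
*In particular, $\mathbb E[r_n]\ge e^{-2Cn\ell_n}$.*

**Limits on the accuracy.** A second obstruction persists even on strongly concave paths.

**Theorem 4 (Lower bound on the accuracy).** *There is $\delta_0>0$ such that any sequential algorithm satisfies*
$$\mathbb P\big(r_n\ge\exp(-C2^n)\ \text{ for all }n\ge1\big)\ge\delta_0.$$

The next two sections show that there is no other obstruction.

## 3. Optimization in expectation

### 3.1 The GP-UCB algorithm

We use the upper confidence bound rule of Srinivas et al. (2010) with the noise-free posterior. It is displayed in Figure 1, where ties are broken lexicographically.

> **Input:** $n$, $k$, $\mathcal X$, width functions $w_t:[0,1]\to\mathbb R_+$
>
> **1. Initialization:** Evaluate $f$ at any $X_1\in\mathcal X$.
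>
> **2. Iterations:** For $t=1,\dots,n-1$, evaluate $f$ at
> $$X_{t+1}\in\arg\max_{x\in\mathcal X}\ \mu_t(x)+w_t(\sigma_t(x)).$$
> **3. Output:** The evaluated point with the largest value.

*Figure 1: The upper confidence bound scheme.*

In this section, GP-UCB means the choice
$$w_t(\sigma)=t^p\sigma,\qquad p>\frac{d+1}{2d}.\tag{1}$$
For instance, $p=2$ works in every dimension. The width is larger than the usual logarithmic one because we aim at failure probabilities of order $e^{-cn\ell_n}$. It does not depend on the horizon or on the constants of Condition 1.

### 3.2 Convergence analysis

When GP-UCB evaluates a point of small posterior variance, that point is nearly optimal. We can therefore count evaluations scale by scale inside the near-optimal sets, as is done in Lipschitz optimization (Munos, 2011; Malherbe and Vayatis, 2017). Like Iwazaki (2025a), we measure these sets by their information gain.

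At the probabilities that concern us, the path may have many almost equal peaks, or long and almost flat ridges. The first lemma covers all such shapes at once.

**Lemma 5 (Information gain of the near-optimal set).** *Let $\mathcal V\subset\mathbb R^D$ be a compact set of vectors of norm at most $2$. Let $\xi\sim\mathcal N(0,I_D)$ and $M=\max_{v\in\mathcal V}\langle\xi,v\rangle$, and fix $\eta,u>0$. With probability at least $1-e^{-u}$, the following holds for all $m\ge1$ and all $v_1,\dots,v_m\in\mathcal V$ with $\langle\xi,v_i\rangle\ge M-\eta$: their Gram matrix $G$ satisfies*
$$\Gamma\Big(\frac1{10m(D+1)^2\eta},\,G\Big)\le u+M+2+\ln(1+1/\eta).$$

This can be read as a determinant version of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Its proof moves the Gaussian measure along the gradient of a log-Laplace transform. That gradient map appears in Klartag (2006) and Bubeck and Eldan (2015), and the Gaussian change of variables is related to the Wills functional (Vitale, 1996).

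Lemma 5 controls the $\eta$-optimal set at a noise variance of about $\eta$. To make progress, the algorithm has to learn $f$ on that set to a much finer precision. The next inequality relates the two resolutions, whatever the shape of the set.

**Lemma 6 (Power inequality).** *For any finite family of points in $\mathbb R^d$, any $\lambda,\tau>0$ and any integer $q\ge1$,*
$$\Gamma(\tau^q,K_{q\lambda})\le q^{d+1}\,\Gamma(\tau,K_\lambda).$$

The underlying principle is that a product of functions that are small on a set is much smaller there. It is classical in the theory of Chebyshev constants (Zaharjuta, 1975), but we have not seen the inequality stated. A comparison of spectral densities transfers it to every prior under consideration.

**Proposition 7 (Change of resolution).** *There is $C_*\ge1$ such that, for all $s\ge C_*$ and any family of at most $e^s$ points,*
$$\Gamma(e^{5s},K)\le C_*\big(1+\Gamma(e^{s/2},K)\big).$$

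Together, these results show that improving the precision from $e^{-s}$ to $e^{-2s}$ takes $O(1+u/s)$ evaluations, except with probability about $e^{-u}$. Precision $e^{-c\ell_n}$ is always reached within $n/8$ evaluations. From there the terms $u/s$ decrease geometrically, so $u$ can be as large as $cn\ell_n$.

**Theorem 8 (Optimal expected regret).** *For $n\ge n_0$, GP-UCB with width (1) satisfies $\mathbb E[r_n]\le e^{-cn\ell_n}$. Consequently,*
$$e^{-Cn\ell_n}\le\inf\mathbb E[r_n]\le e^{-cn\ell_n},$$
*where the infimum is over all sequential algorithms.*

### 3.3 Examples

**Squared exponential kernel.** For any choice of lengthscales, $\rho$ is a non-degenerate Gaussian density, so Condition 1 holds with $\kappa=2$. The optimal expected regret is $\exp(-\Theta(n^{1+1/d}\ln n))$. On an interval it is $\exp(-\Theta(n^2\ln n))$.

**Spectral mixture kernels.** If $\rho$ is a symmetric finite mixture of non-degenerate Gaussian densities, then again $\kappa=2$ and the rate is the same.

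**Rational quadratic kernels.** The kernel $(1+\|x-y\|^2/l^2)^{-\nu}$, with $\nu,l>0$, has $\rho=\mathbb E[\varphi_\Lambda]$ for a Gamma variable $\Lambda$ of shape $\nu$. We check Condition 1 with $\kappa=1$.

- Restricting the mixture to $\Lambda\in[\|\omega\|+1,\|\omega\|+2]$ gives the first part.
- A sample from $\rho$ has the form $\sqrt\Lambda Z$ with $Z$ standard normal and independent of $\Lambda$. Since $\sqrt\Lambda\|Z\|\le(\Lambda+\|Z\|^2)/2$, it has an exponential moment.
- Minkowski's inequality gives $\|\rho\|_{L^{1+a}}\le C\,\mathbb E[\Lambda^{-da/(2+2a)}]$, which is finite for small $a$.

The optimal expected regret is therefore $\exp(-\Theta(n^{1+1/d}))$. This family includes the Cauchy and inverse multiquadric kernels.

### 3.4 Comparison with existing works

**Algorithms.** Grünewälder et al. (2010) analyze a fixed design for priors with Hölder covariance. De Freitas et al. (2012) refine a lattice inside a shrinking region, and Kawaguchi et al. (2015) combine confidence bounds with a hierarchical partition. A further baseline interpolates $f$ on a grid and evaluates the maximizer of the interpolant. Its regret is bounded by classical approximation estimates (see Wendland, 2005).

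**Results.** Table 1 lists the guarantees for the squared exponential prior. Theorem 8 multiplies the exponent of the interpolation bound by $n$. By Proposition 2, no argument that relies only on a uniform bound for the posterior variance can give this improvement.

Results for a fixed function in the RKHS (Bull, 2011; Iwazaki, 2025b; Vazquez and Petit, 2026) concern a different, worst-case criterion. Under that criterion, Proposition 2 applied to the points chosen on the zero function shows that no deterministic algorithm beats $e^{-C\ell_n}$ on the unit ball.

| Method | Type of guarantee | Simple regret |
|---|---|---|
| Grünewälder et al. (2010) | expectation | polynomial in $1/n$ |
| Grid interpolation | expectation | $\exp(-cn^{1/d}\ln n)$ |
| de Freitas et al. (2012) | fixed confidence, path-dependent $\tau$ | $O(\exp(-\tau n/(\ln n)^{d/4}))$ |
| Kawaguchi et al. (2015) | fixed confidence, path-dependent $\tau$ | $O(\exp(-\tau n))$ |
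| **Theorem 8** | expectation, with matching lower bound | $\exp(-\Theta(n^{1+1/d}\ln n))$ |
| **Theorem 9** | probability $1-\exp(-cn^{1+1/d}\ln n)$ | $\exp(-e^{cn})$ |

*Table 1: Noise-free optimization under a squared exponential prior.*

## 4. Optimization at a prescribed confidence

### 4.1 The modified algorithm

Our proof of Theorem 8 only needs confidence bands that are valid up to an additive error $e^{-cn\ell_n}$. To obtain bands that are valid at every scale, we run the scheme of Figure 1 with
$$w_t(\sigma)=t^p\,\sigma\sqrt{\ln(e/\sigma)},\qquad w_t(0)=0,\qquad p>\frac{d+1}{2d}.\tag{2}$$
Neither the target accuracy nor the confidence level is an input.

### 4.2 Convergence analysis

**Theorem 9 (Doubly exponential rate).** *For $n\ge n_0$, the algorithm with width (2) satisfies*
$$\mathbb P\big(r_n>\exp(-e^{cn})\big)\le e^{-cn\ell_n}.$$
*It also attains the expected regret of Theorem 8, and almost surely $r_n\le\exp(-e^{cn})$ for all large $n$.*

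A single algorithm thus meets both limits of Section 2.2. Let $n(\varepsilon,\delta)$ be the smallest $n$ for which some sequential algorithm achieves $\mathbb P(r_n>\varepsilon)\le\delta$.

**Corollary 10 (Sample complexity).** *For all sufficiently small $\delta$ and all $0<\varepsilon\le\delta$, up to constant factors,*
$$n(\varepsilon,\delta)\asymp\ln\ln\frac1\varepsilon+\begin{cases}\big(\ln(1/\delta)\big)^{d/(d+1)}&\text{if }\kappa=1,\\[4pt] \Big(\dfrac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big)^{d/(d+1)}&\text{if }\kappa>1.\end{cases}$$

### 4.3 Comparison with previous works

Superlinear convergence near a non-degenerate solution is classical, as is the barrier of order two for root finding (Brent et al., 1973). Theorem 4 is a Bayesian, multivariate analogue of that barrier. Novak et al. (1995) obtained an average cost of order $\ln\ln(1/\varepsilon)$ for finding a zero of a univariate function, where a sign change certifies that a solution has been bracketed.

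Global optimization has no such certificate, because every other peak must be excluded. Corollary 10 shows that this costs an additive term, which is sublinear in $\ln(1/\delta)$. At fixed confidence, the earlier adaptive guarantees in Table 1 require a number of evaluations of order at least $\ln(1/\varepsilon)$.

## 5. Conclusion

We have identified the optimal rates of noise-free Bayesian optimization for a class of analytic priors that includes the squared exponential and rational quadratic kernels. Upper confidence bound algorithms attain these rates. The results assume a correctly specified prior and exact arithmetic, and they count evaluations only. The constants in our upper bounds deteriorate at least exponentially with the dimension, and their sharp values remain undetermined.

## Appendix A. Preliminary results

Conditionally on the seed and the first $t$ evaluations, $f$ is a Gaussian process given by the usual posterior formulas. We write $\varsigma_t=\sigma_t(X_{t+1})$ and use four standard facts.

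**(F1)** The determinant of a covariance matrix is the product of the successive conditional variances, and further conditioning lowers a variance. Hence, for any finite set $T$ of times, the matrix of $k$ at $(X_{t+1})_{t\in T}$ has determinant at least $\prod_{t\in T}\varsigma_t^2$.

**(F2)** The function $\Gamma$ is nondecreasing in both arguments. For $G,G'\succeq0$, we have $\Gamma(\tau,G+G')\le\Gamma(\tau,G)+\tau\operatorname{tr}G'$.

**(F3)** Let $L$ be the evaluation of a function, or of one of its derivatives, at a point. The posterior standard deviation of $Lf$ is at least $|Lg|/\|g\|_k$ for every nonzero $g$ in the RKHS that vanishes at the evaluated points.

**(F4)** (Borell–TIS inequality; see Adler and Taylor, 2007.) A centered continuous Gaussian process $g$ on a compact set, with variance at most $v^2$, satisfies $\|g\|_\infty\le\mathbb E\|g\|_\infty+v\sqrt{2u}$ with probability at least $1-e^{-u}$.

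For a polynomial $P=\sum_\alpha P_\alpha x^\alpha$, we write $\|P\|_1=\sum_\alpha|P_\alpha|$.

**Lemma 11 (Gaussian minorant).** *For $y\ge1$, let $\lambda=\lambda(y)=y^{2/\kappa-1}/(2A)$, so that $1/(2A)\le\lambda\le y$. There is a constant $A_1\ge1$ such that $\rho\ge e^{-A_1y}\varphi_\lambda$. Moreover, for any $x_0$ and any polynomial $P$, the function $g(x)=e^{-\lambda\|x-x_0\|^2/2}P(x-x_0)$ satisfies*
$$\|g\|_k\le e^{A_1y/2}\,\|P\|_1\max_{\alpha:P_\alpha\ne0}\big(\alpha!\,\lambda^{-|\alpha|}\big)^{1/2}.$$

**Proof.** Treating the cases $\|\omega\|^\kappa\le y$ and $\|\omega\|^\kappa>y$ separately gives $\|\omega\|^\kappa\le y+y^{1-2/\kappa}\|\omega\|^2$. Hence $\rho\ge A^{-1}e^{-Ay}(2\pi\lambda)^{d/2}\varphi_\lambda$, which proves the first claim.

It follows that $k-e^{-A_1y}k_\lambda$ is a positive semidefinite kernel. By the inclusion theorem of Aronszajn (1950), $\|g\|_k\le e^{A_1y/2}\|g\|_{k_\lambda}$. The functions $e^{-\lambda\|x-x_0\|^2/2}\lambda^{|\alpha|/2}(x-x_0)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS of $k_\lambda$. Thus $\|g\|_{k_\lambda}^2=\sum_\alpha P_\alpha^2\,\alpha!\,\lambda^{-|\alpha|}$, which gives the second claim. $\square$

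**Lemma 12 (Polynomial approximation).** *Let $f_N$ be the tensor Chebyshev expansion of $f$ on $Q$, truncated to degree less than $N$ in each variable. Then*
$$\Delta_N:=\Big(\mathbb E\sup_Q|f-f_N|^2\Big)^{1/2}\le Ce^{-ch(N)},$$
*where $h(N)=N$ if $\kappa=1$ and $h(N)=N\ln N$ if $\kappa>1$.*

**Proof.** By the Jacobi–Anger expansion, the $j$-th Chebyshev coefficient of $x\mapsto e^{izx}$ on $[-1,1]$ has modulus at most $2|J_j(z)|$, where $J_j$ is the Bessel function. For real $z$, we have $|J_j(z)|\le\min\{1,(|z|/2)^j/j!\}$.

Let $c_\alpha$ be a Chebyshev coefficient of $f$, with $j=\max_i\alpha_i\ge1$. Its variance is the integral against $\rho$ of the squared modulus of the same coefficient of $e^{i\langle\omega,\cdot\rangle}$. Splitting this integral at $\|\omega\|=W$ and using Condition 1,
$$\operatorname{Var}(c_\alpha)\le4^d\Big[\Big(\frac{ebW}{2j}\Big)^{2j}+Ce^{-aW^\kappa}\Big].$$
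Take $W=j/(eb)$ if $\kappa=1$, and $W=j^{(1+1/\kappa)/2}$ if $\kappa>1$. In both cases $\operatorname{Var}(c_\alpha)\le Ce^{-ch(j)}$.

Chebyshev polynomials are bounded by $1$, and at most $d(j+1)^{d-1}$ indices have largest coordinate $j$. The series therefore converges uniformly to $f$ almost surely, and Minkowski's inequality gives the bound. $\square$

**Lemma 13 (Initial exploration).** *There is $c_0>0$ such that, for $n\ge n_0$ and any sequence of points in $\mathcal X$, at most $n/8$ times $t<n$ satisfy $\varsigma_t>e^{-c_0\ell_n}$.*

**Proof.** Let $N=\lfloor(n/16)^{1/d}\rfloor$ and $m=2N^d\le n/8$. At any $m$ points of $\mathcal X$ we have $K\preceq2G+2G'$, where $G$ and $G'$ are the covariance matrices of $f_N$ and $f-f_N$. The rank of $G$ is at most $m/2$, and $\operatorname{tr}G'\le m\Delta_N^2$. So half of the eigenvalues of $K$ are at most $2m\Delta_N^2$, and the others are at most $m$. This gives
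$$(\det K)^{1/m}\le\sqrt2\,m\Delta_N\le e^{-2c_0\ell_n}$$
for a small enough $c_0$ and all large $n$. By (F1), there cannot be $m$ times with $\varsigma_t>e^{-c_0\ell_n}$. $\square$

**Lemma 14 (Confidence band).** *For any sequential algorithm, any $t$ and any $u\ge1$, with probability at least $1-e^{-u}$,*
$$|f(x)-\mu_t(x)|\le C\sigma_t(x)\sqrt{u+\ln(e/\sigma_t(x))}\qquad\text{for all }x\in\mathcal X,$$
*where the right-hand side is $0$ if $\sigma_t(x)=0$.*

**Proof.** Condition on the history. The increments of the centered process $f-\mu_t$ have standard deviation at most that of the increments of $f$, hence at most $C\|x-y\|$.

For $i\ge0$, let $S_i=\{x\in\mathcal X:\sigma_t(x)\le e^{-i}\}$. In the canonical metric of the process, $S_i$ has diameter at most $2e^{-i}$ and is covered by $(C/\epsilon)^d$ balls of radius $\epsilon\le2$. Dudley's entropy bound (see Adler and Taylor, 2007) gives
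$$\mathbb E\sup_{S_i}|f-\mu_t|\le e^{-i}+C\int_0^{2e^{-i}}\sqrt{d\ln(C/\epsilon)}\,d\epsilon\le Ce^{-i}\sqrt{i+1}.$$
By (F4), $\sup_{S_i}|f-\mu_t|\le Ce^{-i}\sqrt{u+i+1}$, except with probability $e^{-u-i-1}$. These probabilities sum to less than $e^{-u}$. For a given $x$, use the index $i$ with $e^{-i-1}<\sigma_t(x)\le e^{-i}$, or let $i\to\infty$ if $\sigma_t(x)=0$. $\square$

## Appendix B. Proofs of Section 2

**Proof of Proposition 2.** Let $m=\lfloor n^{1/d}\rfloor$. Since $(m+1)^d>n$, some nonzero polynomial $P$ of degree at most $m$ in each variable vanishes at the $n$ points. Normalize it so that the maximum of $|P|$ on the grid $\{-b_0+2b_0i/m:0\le i\le m\}^d$ equals $1$.

In one variable, the $\|\cdot\|_1$ norms of the Lagrange polynomials of this grid sum to at most
$$\sum_{i=0}^m\frac{2^m}{(2b_0/m)^m\,i!\,(m-i)!}=\frac{(2m/b_0)^m}{m!}\le(2e/b_0)^m.$$
Hence $\|P\|_1\le(2e/b_0)^{dm}$.

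Apply Lemma 11 with $y=m$ and $x_0=0$. Since $\alpha!\le m^{|\alpha|}$ and $m/\lambda=2Am^{2-2/\kappa}\ge1$, the resulting function satisfies
$$\|g\|_k\le e^{Cm}\big(2Am^{2-2/\kappa}\big)^{dm/2}\le e^{C\ell_n}.$$
It vanishes at the evaluated points, and $|g|\ge e^{-dm/2}$ at some grid point. The result follows from (F3). $\square$

**Proof of Theorem 3.** Let $\sigma_*=e^{-C\ell_n}$ be the bound of Proposition 2. Define $Z_t=(f(X_{t+1})-\mu_t(X_{t+1}))/\varsigma_t$, with $Z_t=0$ if $\varsigma_t=0$. Given the past, $Z_t$ is either standard normal or zero. The event
$$\{|Z_t|\le\sigma_*/n\ \text{ for all }0\le t<n\}$$
therefore has probability at least $(\sigma_*/(3n))^n$.

The posterior update formula and the Cauchy–Schwarz inequality give $|\mu_{t+1}(x)-\mu_t(x)|\le\sigma_t(x)|Z_t|\le|Z_t|$. On the above event we thus have $|\mu_n|\le\sigma_*$ everywhere. In particular, every observed value is at most $\sigma_*$.

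Let $x$ maximize $\sigma_n$ over $\mathcal X$, so that $\sigma_n(x)\ge\sigma_*$. Given any history in the event, $f(x)\ge2\sigma_*$ with probability at least $\mathbb P(\mathcal N(0,1)\ge3)>10^{-3}$. Hence
$$\mathbb P(r_n\ge\sigma_*)\ge10^{-3}\big(\sigma_*/(3n)\big)^n.$$
As $\ln n=O(\ell_n)$, the theorem follows after enlarging $C$. $\square$

**Proof of Theorem 4.**

*Step 1: a set of concave paths.* The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (Bogachev, 1998, Theorem 3.6.1). By Lemma 11, the RKHS contains all polynomials multiplied by a fixed Gaussian function, and these are dense in $C^2(Q)$. Every $C^2(Q)$-neighborhood of $-\|x\|^2$ therefore has positive probability. So does the event
$$E=\big\{-3I\preceq\nabla^2f\preceq-I\text{ on }Q,\ \ \|\nabla f(0)\|<b_0/2\big\}.$$
Write $\mathbb P(E)=2\delta_0$. On $E$, the maximizer $x^\star$ of $f$ over $Q$ satisfies $\|x^\star\|\le2\|\nabla f(0)\|<b_0$. It is thus interior to $\mathcal X$, and for all $x\in Q$,
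$$f(x^\star)-f(x)\ge\tfrac12\|x-x^\star\|^2,\qquad|\partial_1f(x)|\le3\|x-x^\star\|.\tag{3}$$

*Step 2: the gradient at the next point is not too small.* Fix $t\ge0$ and condition on the history. Set $h_i=X_i-X_{t+1}$ and $H_t=\prod_{i\le t}\min\{1,\|h_i\|\}$. If $H_t>0$, apply Lemma 11 with $y=1$, $x_0=X_{t+1}$ and
$$P(v)=v_1\prod_{i\le t}\Big(1-\frac{\langle v,h_i\rangle}{\|h_i\|^2}\Big).$$
This polynomial has degree at most $t+1$, and $\|P\|_1\le(1+\sqrt d)^t/H_t$. The function $g$ vanishes at $X_1,\dots,X_t$, has $\partial_1g(X_{t+1})=1$, and satisfies $\|g\|_k\le e^{C(t+1)^2}/H_t$. By (F3), the posterior standard deviation of $\partial_1f(X_{t+1})$ is at least $H_te^{-C(t+1)^2}$.

A normal variable with standard deviation $v$ falls in $(-\epsilon v,\epsilon v)$ with probability at most $\epsilon$. By a union bound, with probability at least $1-\delta_0$,
$$|\partial_1f(X_{t+1})|\ge\delta_02^{-t-1}e^{-C(t+1)^2}H_t\qquad\text{for all }t\ge0.\tag{4}$$
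The inequality is trivial when $H_t=0$.

*Step 3: a recursion.* The event $E$ and (4) hold together with probability at least $\delta_0$, and we now assume both. Let $z_i=\min\{1,\|X_i-x^\star\|\}$ and $\pi_t=\prod_{i\le t}z_i$, with $\pi_0=1$.

Suppose that $z_{t+1}<\pi_t/2$. Then $\|X_{t+1}-x^\star\|<z_i/2$ for all $i\le t$, so $H_t\ge2^{-t}\pi_t$. Combining (3) and (4) gives
$$z_{t+1}\ge e^{-C'(t+1)^2}\pi_t$$
for a constant $C'\ge1$. The same inequality is immediate if $z_{t+1}\ge\pi_t/2$. Therefore
$$\ln(1/\pi_{t+1})\le2\ln(1/\pi_t)+C'(t+1)^2,$$
and $\ln(1/\pi_n)\le C'2^n\sum_{t\ge1}t^22^{-t}=6C'2^n$. By (3), $r_n\ge\pi_n^2/2$, which completes the proof. $\square$

## Appendix C. Proofs of Sections 3 and 4

**Proof of Lemma 5.** Let $\mathcal K$ be the convex hull of $\mathcal V$, equipped with the Lebesgue measure of its affine hull (a unit mass if $\mathcal K$ is a point). For $\xi\in\mathbb R^D$, let $\pi_\xi$ be the probability density on $\mathcal K$ proportional to $e^{\langle\xi,v\rangle/\eta}$. Denote its mean by $\bar v(\xi)\in\mathcal K$ and its covariance by $\Sigma(\xi)$.

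*Step 1: a change of variables.* The map $\xi\mapsto\xi+\bar v(\xi)$ is the gradient of the smooth, strictly convex function
$$\frac{\|\xi\|^2}2+\eta\ln\int_{\mathcal K}e^{\langle\xi,v\rangle/\eta}\,dv.$$
It is therefore injective, with Jacobian matrix $I+\Sigma(\xi)/\eta$. The standard Gaussian measure of its image is at most $1$, so
$$1\ge\mathbb E\Big[e^{-\langle\xi,\bar v\rangle-\|\bar v\|^2/2}\det(I+\Sigma/\eta)\Big]\ge\mathbb E\Big[e^{-M-2}\det(I+\Sigma/\eta)\Big].$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$\ln\det(I+\Sigma/\eta)\le u+M+2.\tag{5}$$

*Step 2: the covariance controls every near-optimal vector.* Fix $\xi$ and $v\in\mathcal V$ with $\langle\xi,v\rangle\ge M-\eta$. Let $V\sim\pi_\xi$, $\epsilon=1/(D+1)$ and $V'=(1-\epsilon)V+\epsilon v$.

For $w\in\mathcal K$, the point $w'=(1-\epsilon)w+\epsilon v$ belongs to $\mathcal K$ and satisfies $\pi_\xi(w')\ge e^{-\epsilon}\pi_\xi(w)$. The density of $V'$ at $w'$ is thus at most
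$$(1-\epsilon)^{-D}\pi_\xi(w)\le e^{3/2}\pi_\xi(w')\le5\pi_\xi(w').$$
Since $\mathbb EV'-\bar v=\epsilon(v-\bar v)$, Jensen's inequality gives, for every $z\in\mathbb R^D$,
$$\epsilon^2\langle z,v-\bar v\rangle^2\le\mathbb E\langle z,V'-\bar v\rangle^2\le5\,z^\top\Sigma z.$$
Consequently, $vv^\top\preceq10(D+1)^2\Sigma+2\bar v\bar v^\top$.

*Step 3: summation.* With $\tau=1/(10m(D+1)^2\eta)$, we obtain
$$\tau\sum_{i\le m}v_iv_i^\top\preceq\Sigma/\eta+2m\tau\,\bar v\bar v^\top.$$
The last term has rank at most one and trace at most $1/\eta$. The matrices $G$ and $\sum_iv_iv_i^\top$ have the same nonzero eigenvalues, so
$$\Gamma(\tau,G)\le\ln\det(I+\Sigma/\eta)+\ln(1+1/\eta).$$
We conclude with (5), which does not depend on the choice of the $v_i$. $\square$

**Proof of Lemma 6.** The case $q=1$ is trivial, so let $q\ge2$. After rescaling the points $x_1,\dots,x_m$, we may take $\lambda=1$. Let $\mathcal H=\ell^2(\mathbb N^d)$, with canonical basis $(e_\alpha)$, and set
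$$\Phi(x)=e^{-\|x\|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\,e_\alpha,\qquad\Psi(x)=\Phi(x)^{\otimes q}.$$
These are feature maps for $k_1$ and $k_q$. Define the finite-rank positive operators
$$S=\tau\sum_i\Phi(x_i)\Phi(x_i)^*,\qquad B=\tau^q\sum_i\Psi(x_i)\Psi(x_i)^*,\qquad L=\ln(I+S).$$
Then $\operatorname{tr}L=\Gamma(\tau,K_1)$ and $\operatorname{tr}\ln(I+B)=\Gamma(\tau^q,K_q)$.

*Step 1: an operator inequality.* Expanding the tensor powers and dropping positive terms gives
$$I+B\preceq I+S^{\otimes q}\preceq(I+S)^{\otimes q}.$$
The logarithm is operator monotone, as follows from the formula $\ln Y=\int_0^\infty\big((1+s)^{-1}I-(Y+sI)^{-1}\big)ds$. Hence
$$\ln(I+B)\preceq L_1+\dots+L_q,\tag{6}$$
where $L_i$ acts as $L$ on the $i$-th factor and as the identity on the others.

*Step 2: the subspace that carries $B$.* For $\gamma\in\mathbb N^d$, let
$$U_\gamma=\sum_{\alpha^1+\dots+\alpha^q=\gamma}\Big(\frac{\gamma!\,q^{-|\gamma|}}{\alpha^1!\cdots\alpha^q!}\Big)^{1/2}e_{\alpha^1}\otimes\dots\otimes e_{\alpha^q}.$$
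These vectors have disjoint supports, and they have norm one by the multinomial theorem. They are invariant under permutations of the factors. Comparing coordinates shows that
$$\Psi(x)=e^{-q\|x\|^2/2}\sum_\gamma\frac{(\sqrt q\,x)^\gamma}{\sqrt{\gamma!}}\,U_\gamma.$$
The range of $\ln(I+B)$ therefore lies in their closed span, and (6) yields
$$\operatorname{tr}\ln(I+B)=\sum_\gamma\langle U_\gamma,\ln(I+B)U_\gamma\rangle\le q\sum_\gamma\langle U_\gamma,L_1U_\gamma\rangle.$$

*Step 3: computing the sum.* In $U_\gamma$, the indices $\alpha^2,\dots,\alpha^q$ determine $\alpha^1$. So only the diagonal entries of $L$ contribute:
$$\langle U_\gamma,L_1U_\gamma\rangle=\sum_{\alpha\le\gamma}L_{\alpha\alpha}\prod_{j=1}^d\binom{\gamma_j}{\alpha_j}q^{-\alpha_j}(1-1/q)^{\gamma_j-\alpha_j}.$$
For every integer $i\ge0$, the negative binomial series gives $\sum_{g\ge i}\binom giq^{-i}(1-1/q)^{g-i}=q$. All terms are nonnegative, so we may sum over $\gamma$ first. This gives $\sum_\gamma\langle U_\gamma,L_1U_\gamma\rangle=q^d\operatorname{tr}L$, and the lemma follows. $\square$

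**Proof of Proposition 7.** Let $s\ge4A_1$ and $\lambda=\lambda(s/(4A_1))$. Lemma 11 gives
$$e^{s/4}K_\lambda\preceq e^{s/2}K.\tag{7}$$
By Condition 1 and Markov's inequality, there is a constant $C_1$ such that the symmetric set
$$\Omega=\{\omega:\|\omega\|^\kappa\le C_1s,\ \rho(\omega)\le e^{C_1s}\}$$
satisfies $\int_{\Omega^c}\rho\le e^{-6s}$. Write $K=K'+K''$, where the two terms have spectral densities $\rho\mathbf 1_\Omega$ and $\rho\mathbf 1_{\Omega^c}$. There are at most $e^s$ points, so $\operatorname{tr}K''\le e^{-5s}$.

On $\Omega$ we have $\|\omega\|^2/\lambda\le Cs$. As $\lambda\le s$, it follows that $\varphi_\lambda\ge e^{-C_2s}$ on $\Omega$ for some constant $C_2$. Also, $\varphi_{q\lambda}\ge q^{-d/2}\varphi_\lambda$ for every $q\ge1$. Hence
$$K'\preceq q^{d/2}e^{(C_1+C_2)s}K_{q\lambda}.$$
Fix an integer $q$ such that $q^{d/2}e^{(5+C_1+C_2)s}\le e^{qs/4}$ for all $s\ge1$. Using (F2), Lemma 6 and (7) in turn,
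$$\Gamma(e^{5s},K)\le1+\Gamma(e^{qs/4},K_{q\lambda})\le1+q^{d+1}\Gamma(e^{s/4},K_\lambda)\le1+q^{d+1}\Gamma(e^{s/2},K).$$
Take $C_*=\max\{4A_1,q^{d+1}\}$. $\square$

**Proof of Theorems 8 and 9.** With $c_0$ from Lemma 13 and $C_*$ from Proposition 7, set
$$s_j=2^jc_0\ell_n,\qquad\epsilon_0=\frac1{48C_*},\qquad u=\epsilon_0ns_0.$$
Then $\ln n=o(s_0)$ and $u=o(n^{2p})$. We define a number of scales $j_*$ and a slack $\zeta$ as follows.

- For width (1), $j_*$ is the least $j$ with $s_j>u/2$, and $\zeta=e^{-u/2}$.
- For width (2), $j_*=\lfloor\epsilon_0n\rfloor$ and $\zeta=0$.

From now on $n$ is large, and all estimates are uniform in $j$. In both cases $j_*\le\epsilon_0n$, and $\zeta\le e^{-s_j}$ for $j<j_*$.

*Step 1: a favorable event.* Let $N_j=\lceil s_j^2\rceil$. By Lemma 12, $\Delta_{N_j}(1+\sqrt{2u})\le e^{-s_j}$. The coefficients of $f_{N_j}$ are jointly Gaussian, so we can write
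$$f_{N_j}(x)=\langle\xi_j,v_j(x)\rangle.$$
Here $\xi_j$ is standard normal in dimension $D_j\le N_j^d$, the map $v_j$ is deterministic and continuous, and $\|v_j(x)\|\le1+\Delta_{N_j}\le2$.

Consider the event on which all of the following hold:

- (a) the band of Lemma 14 is valid for every $t<n$;
- (b) $\sup_Q|f|\le C+\sqrt{2u}$;
- (c) $\sup_Q|f-f_{N_j}|\le e^{-s_j}$ for every $j<j_*$;
- (d) for every $j<j_*$, the conclusion of Lemma 5 holds for $\xi_j$, with $\mathcal V=v_j(\mathcal X)$ and $\eta=e^{-3s_j/4}$.

By Lemma 14, (F4) and Lemma 5, this event fails with probability at most $(n+1+2j_*)e^{-u}\le e^{-u/2}$. Steps 2 to 4 are deterministic on the event.

*Step 2: small variance implies near-optimality.* Let $n/2\le t<n$, so that $C\sqrt{2u}\le t^p$. We claim that
$$|f(x)-\mu_t(x)|\le w_t(\sigma_t(x))+\zeta\qquad\text{for all }x\in\mathcal X.$$
This is clear from (a) if $\sigma_t(x)=0$. Otherwise, put $y=\ln(e/\sigma_t(x))\ge1$. For width (2), the claim follows from (a) and $u+y\le2uy$. For width (1), it follows from (a) directly when $y\le u$. When $y>u$, the bound in (a) is at most $Ce^{1-y}\sqrt{2y}\le e^{-u/2}=\zeta$.

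The choice of $X_{t+1}$ now gives $\max_{\mathcal X}f-f(X_{t+1})\le2w_t(\varsigma_t)+2\zeta$. Since $\ln n=o(s_0)$, we deduce that
$$\varsigma_t\le e^{-s_0}\quad\Longrightarrow\quad\max_{\mathcal X}f-f(X_{t+1})\le\varsigma_t^{4/5}+2\zeta.\tag{8}$$

*Step 3: the number of evaluations at one scale.* Fix $j<j_*$, write $s=s_j$, and let
$$T_j=\{t:\ n/2\le t<n,\ \ e^{-2s}<\varsigma_t\le e^{-s}\}.$$
Suppose that $T_j$ is non-empty. Let $K$, $G$ and $G'$ be the matrices of the prior covariance functions of $f$, $f_{N_j}$ and $f-f_{N_j}$ at the points $(X_{t+1})_{t\in T_j}$. Then $K\preceq2G+2G'$ and $\operatorname{tr}G'\le ne^{-2s}$.

By (8) and (c), each of these points satisfies
$$\max_{\mathcal X}f_{N_j}-f_{N_j}(X_{t+1})\le e^{-4s/5}+4e^{-s}\le e^{-3s/4}.$$
Property (d) holds simultaneously for all such families, so it applies although the points were chosen adaptively. Moreover,
$$2e^{s/2}\le\frac{e^{3s/4}}{10n(D_j+1)^2},$$
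because $D_j$ is polynomial in $s$ and $\ln n=o(s)$. Using (F2) together with (b), (c) and (d),
$$\Gamma(e^{s/2},K)\le\Gamma(2e^{s/2},G)+1\le u+\sqrt{2u}+C+\ln(1+e^{3s/4})\le2u+s.$$

On the other hand, (F1) gives $\det K\ge e^{-4s|T_j|}$. As $|T_j|\le n\le e^s$, Proposition 7 applies, and
$$s|T_j|\le\ln\det(e^{5s}K)\le\Gamma(e^{5s},K)\le C_*(1+2u+s).$$
Hence $|T_j|\le2C_*(1+u/s_j)$.

*Step 4: summing over the scales.* We have
$$\sum_{j<j_*}|T_j|\le2C_*\Big(j_*+\frac{2u}{s_0}\Big)\le6C_*\epsilon_0n=\frac n8.$$
By Lemma 13, at most $n/8$ further times have $\varsigma_t>e^{-s_0}$. The interval $[n/2,n)$ contains more than $n/4$ integers, so one of them satisfies $\varsigma_t\le e^{-s_{j_*}}$. By (8),
$$r_n\le\exp\big(-\tfrac45s_{j_*}\big)+2\zeta.$$

*Step 5: conclusion.* For width (1), the last bound is at most $3e^{-2u/5}$. For width (2), it is at most $\exp(-2^{\epsilon_0n})$. In both cases it holds with probability at least $1-e^{-u/2}$, where $u=\epsilon_0c_0n\ell_n$. This proves the probability bound of Theorem 9, and the almost sure statement follows from the Borel–Cantelli lemma.

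We always have $r_n\le2\sup_Q|f|$, and this variable has a finite second moment. By the Cauchy–Schwarz inequality, the complement of the favorable event contributes at most $Ce^{-u/4}$ to $\mathbb E[r_n]$. Thus $\mathbb E[r_n]\le e^{-cn\ell_n}$ for both widths. The lower bound in Theorem 8 is Theorem 3. $\square$

**Proof of Corollary 10.** By Theorem 9, any $n\ge n_0$ with $e^{cn}\ge\ln(1/\varepsilon)$ and $cn\ell_n\ge\ln(1/\delta)$ is sufficient.

Conversely, suppose that some algorithm has $\mathbb P(r_n>\varepsilon)\le\delta<\delta_0$. Theorem 4 forces $C2^n\ge\ln(1/\varepsilon)$, and in particular $n\ge2$ when $\delta$ is small. Theorem 3 then forces either $e^{-C\ell_n}\le\varepsilon\le\delta$ or $e^{-Cn\ell_n}\le\delta$. In both cases $Cn\ell_n\ge\ln(1/\delta)$. Solving these inequalities for $n$ gives the two bounds. $\square$
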